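\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sharp Learning Rate Threshold for the Convergence of\\ Conditioned Stochastic Gradient Descent on Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which learning rates $\gamma_k=\alpha k^{-\beta}$, $\beta\in(1/2,1]$, the iterates of conditioned stochastic gradient descent converge on a convex function on $\R^d$ whose minimizers exist but need not be unique. We assume unbiased gradients with bounded conditional second moments, and predictable conditioning matrices with eigenvalues bounded away from zero and infinity. Let $s\in[0,1]$ be the H\"older exponent of the gradient, where $s=0$ allows nonsmooth objectives. Let $a\in[0,1]$ be the H\"older exponent of the matrices with respect to the iterates, where $a=0$ allows arbitrary matrices. We prove that the iterates converge almost surely to a minimizer if $\beta>(1+s)/(1+2s+a)$. For every other $\beta$ we give a planar example in which they diverge almost surely, although the matrices tend to the identity. Thus the threshold is $2/3$ for arbitrary conditioning of a smooth objective, whereas Lipschitz conditioning works for every $\beta>1/2$, even without smoothness. No \L ojasiewicz inequality, boundedness of the iterates or summable variation of the matrices is assumed.
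\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ be a function to be minimized with the help of unbiased estimates of its gradient. \emph{Conditioned} stochastic gradient descent (SGD) is the recursion
\begin{equation}\label{eq:csgd}
\theta_{k+1}=\theta_k-\gamma_{k+1}C_k\,g(\theta_k,\xi_{k+1}),\qquad k\ge0,
\end{equation}
in which the positive definite matrix $C_k$ is chosen from the past. Natural gradient, stochastic Newton methods and adaptive scalings all have this form.

\citet{LP} showed that when $C_k\to C$ and $\theta_k$ converges to a nondegenerate minimizer, the fluctuations of \eqref{eq:csgd} are those of the oracle algorithm that uses $C$ throughout. They also proved that $\nabla F(\theta_k)\to0$ for well-conditioned matrices, and deduced the convergence of $\theta_k$ for coercive objectives with finitely many stationary points. They mention convexity as another possible route to the convergence of the iterates.

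For standard SGD this route is classical: the iterates converge to a minimizer however large the set of minimizers is. The proof uses the squared distance to a minimizer as a Lyapunov function. It breaks down for \eqref{eq:csgd}, because each step contracts a different norm. The question studied here is therefore the following. \emph{When does conditioning preserve the convergence of SGD on convex objectives?}

\medskip\noindent\textbf{Related work.}
The classical argument rests on the theorem of \citet{RS}; see \citet{CP} for a general account. It extends to metrics that are monotone up to summable errors \citep{CV}, and \citet{TP} use such an extension for deterministic AdaGrad. For flows in a metric that is itself a Hessian, a Bregman divergence can replace the distance \citep{ABB}. A Fisher information matrix, a running average of Hessians or a moving average of squared gradients has in general neither structure.

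A second approach relies on the \L ojasiewicz inequality \citep{AMA,Tadic}. The closest result is due to \citet{DK}. For smooth, possibly nonconvex \L ojasiewicz functions, and for any drift satisfying an angle condition, they prove convergence on the event that the iterates are bounded, when $\beta>2/3$ and the noise has enough bounded moments. On the basis of a counterexample for diffusions, they suggest that $2/3$ cannot be improved. This approach does not settle the convex case, since smooth convex functions can violate even the Kurdyka--\L ojasiewicz inequality \citep{BDLM}.

\medskip\noindent\textbf{Contributions.}
We consider convex objectives that have a minimizer, gradient estimates with bounded conditional second moments, uniformly positive definite and bounded matrices, and $\gamma_k=\alpha k^{-\beta}$. If the gradient has regularity $s$ and the conditioning has regularity $a$, in the sense of Assumptions~\ref{a:F} and~\ref{a:reg}, then convergence is guaranteed exactly when $\beta$ exceeds
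\begin{equation}\label{eq:threshold}
\beta^\star(s,a)=\frac{1+s}{1+2s+a}.
\end{equation}
Theorem~\ref{t:main} gives sufficiency and Theorem~\ref{t:sharp} gives necessity, including the critical case. Two consequences stand out. First, convergence of the matrices is not enough: for a smooth objective and $\beta\le2/3$, the algorithm can escape to infinity while $C_k\to I_d$ and the oracle converges. Second, matrices that are Lipschitz functions of the iterate, or of a running average of bounded terms, cost nothing. They give convergence for every $\beta>1/2$, even for nonsmooth objectives. For smooth objectives and independent samples, we reach the same conclusion for damped RMSProp with a predictable scaling and bounded Lipschitz gradient estimates (Theorem~\ref{t:ema}).

The proof follows the iterates at many spatial scales simultaneously, by means of noiseless trajectories that are restarted whenever they fall too far behind. A Lipschitz potential bounds the length of each trajectory in terms of its restarts. The restarts are in turn bounded through the lengths at finer scales, by a decomposition in the spirit of the integral of \citet{Young}. The construction of the potential draws on ideas from the theory of self-contracted curves \citep{MP,DDDL,ST,DDD}.

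\medskip\noindent\textbf{Outline.}
Section~\ref{s:back} fixes the setting and recalls the unconditioned result. Section~\ref{s:main} states the threshold and its optimality. Section~\ref{s:ema} treats moving averages and Section~\ref{s:conc} discusses limitations. The proofs are in the appendices.

\section{Mathematical background}\label{s:back}

\subsection{Problem setup}

The sequences $(\theta_k)$ and $(C_k)$ are adapted to a filtration $(\F_k)$, and $\E_k$ denotes expectation given $\F_k$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_A^2=\ip{Au}{u}$. Throughout, $0^0=1$.

\begin{assumption}[Convex objective of regularity $s$]\label{a:F}
The function $F:\R^d\to\R$ is convex and has a minimizer. There are $s\in[0,1]$ and $L<\infty$ such that, for all $\theta,\theta'$, all $h\in\partial F(\theta)$ and all $h'\in\partial F(\theta')$,
\[
\|h-h'\|\le L\big(\|\theta-\theta'\|^s+\|\theta-\theta'\|\big).
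\]
\end{assumption}

For $s=1$ the gradient is Lipschitz. The case $s=0$ covers any sum of a Lipschitz convex function and a convex function with Lipschitz gradient.

\begin{assumption}[Unbiased gradient]\label{a:g}
Almost surely, $h_k:=\E_k[g(\theta_k,\xi_{k+1})]\in\partial F(\theta_k)$ for all $k$, and $\sup_k\E_k\|g(\theta_k,\xi_{k+1})\|^2<\infty$.
\end{assumption}

\begin{assumption}[Learning rates]\label{a:step}
$\gamma_k=\alpha k^{-\beta}$ with $\alpha>0$ and $\beta\in(1/2,1]$.
\end{assumption}

The restriction $\beta>1/2$ is unavoidable. Otherwise, SGD on a constant function with independent symmetric $\pm1$ noise is a nonconvergent random walk.

\subsection{Almost sure convergence of SGD}

The Robbins--Siegmund theorem concerns nonnegative adapted sequences with $\E_kV_{k+1}\le(1+a_k)V_k-W_k+b_k$ and $\sum_k(a_k+b_k)<\infty$ almost surely. It states that $V_k$ converges and $\sum_kW_k<\infty$ almost surely. Applied to squared distances to minimizers, it gives the following known benchmark, which is also a special case of Theorem~\ref{t:main}.

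\begin{theorem}[Convergence of SGD]\label{t:sgd}
Under Assumptions~\ref{a:F}--\ref{a:step}, if $C_k=C$ is a fixed positive definite matrix, then $\theta_k$ converges almost surely to a random minimizer of $F$.
\end{theorem}

\section{The convergence of conditioned stochastic gradient descent}\label{s:main}

\subsection{Framework and examples}

\begin{assumption}[Eigenvalues]\label{a:eig}
The matrices $C_k$ are symmetric, and almost surely there is $R<\infty$ such that $R^{-1}I_d\preceq C_k\preceq RI_d$ for all $k$.
\end{assumption}

The bounds in Assumptions~\ref{a:g} and~\ref{a:eig} may be random. In particular, when $s=1$, the moment bound follows from the other assumptions and the growth condition $\E_k\|g(\theta_k,\xi_{k+1})\|^2\le2\mathcal L(F(\theta_k)-\min F)+\sigma_0^2$ used by \citet{LP}. Indeed,
\[
\E_kF(\theta_{k+1})\le F(\theta_k)+L\gamma_{k+1}^2\|C_k\|^2\,\E_k\|g(\theta_k,\xi_{k+1})\|^2,
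\]
so $F(\theta_k)$ is almost surely bounded by the Robbins--Siegmund theorem.

\begin{assumption}[Conditioning of regularity $a$]\label{a:reg}
There are $a\in[0,1]$ and an adapted nondecreasing sequence $(t_k)$ such that, almost surely, $\sup_k(t_{2k}-t_k)<\infty$ and, for some $R<\infty$,
\[
\|C_k-C_j\|\le R\max_{j\le i\le k}\|\theta_i-\theta_j\|^a+t_k-t_j,\qquad 1\le j\le k .
\]
\end{assumption}

The first term measures how sharply the matrix reacts to the iterates. The second allows an additional slow change, whose total variation may be infinite.

\medskip\noindent\textbf{Arbitrary conditioning.}
For $a=0$, Assumption~\ref{a:reg} follows from Assumption~\ref{a:eig}. This covers every predictable rule whose eigenvalues are clamped to a fixed interval, and every sequence of positive definite matrices with a positive definite limit.

\medskip\noindent\textbf{Natural gradient and Newton methods.}
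Let $C_k=(\mathcal I(\theta_k)+\delta I_d)^{-1}$, where $\delta>0$ and $\mathcal I$ is a bounded, $a$-H\"older field of positive semidefinite matrices. Examples are a Fisher information \citep{Amari} or a Hessian with these properties. Both assumptions hold, with $t_k=0$.

\medskip\noindent\textbf{Running averages.}
If $\|C_{k+1}-C_k\|=O(1/k)$, or if these increments are summable, Assumption~\ref{a:reg} holds with $a=1$ and $t_k=\sum_{i<k}\|C_{i+1}-C_i\|$. This includes two constructions of \citet{LP}. One is their averaged AdaGrad matrix $(\delta I_d+k^{-1}\sum_{i<k}g_ig_i^\top)^{-1/2}$, when the estimates $g_i=g(\theta_i,\xi_{i+1})$ are bounded. The other is their equally weighted average of bounded Hessian estimates, when it is clamped at fixed levels before inversion.

\subsection{Main result}

\begin{theorem}[Convergence of conditioned SGD]\label{t:main}
Let $(\theta_k)$ follow \eqref{eq:csgd} under Assumptions~\ref{a:F}--\ref{a:reg}. If $\beta>\beta^\star(s,a)$, then $\theta_k$ converges almost surely to a random minimizer of $F$.
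\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & arbitrary ($a=0$) & $a$-H\"older & Lipschitz ($a=1$)\\
\hline
Lipschitz gradient ($s=1$) & $2/3$ & $2/(3+a)$ & $1/2$\\
nonsmooth ($s=0$) & $1$ & $1/(1+a)$ & $1/2$\\
\hline
\end{tabular}
\caption{The threshold $\beta^\star$ according to the objective and the conditioning.}
\end{table}

The exponent has a simple interpretation. In the worst case, the noise keeps the iterates at distance $r_*=\gamma_k^{1/(1+s)}$ from the minimizers. There the gradient has size $r_*^s$ and the matrix varies by $r_*^a$. If these two fluctuations are correlated, each step moves along the set of minimizers by about $\gamma_kr_*^{s+a}=\gamma_k^{1/\beta^\star}$. This is summable precisely when $\beta>\beta^\star$. The theorem shows that no convex geometry can do worse.

\medskip\noindent\textbf{Sketch of the proof.}
Consider the times $n\le k\le2n$, over which the noise has total variance of order $\sigma^2=n\gamma_n^2$. A \emph{shadow} of radius $r$ takes noiseless proximal steps and jumps back to $\theta_k$ when its distance to $\theta_k$ exceeds $r$. There is a Lipschitz function $\Psi\ge0$ that decreases along every proximal step by at least the length of that step. It therefore suffices to bound the total length of the jumps.

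At radius $r_*$, the regularity of the gradient gives the bound $\sigma^2/r_*$, which settles the case $a=0$. The main work is to obtain essentially the bound $\sigma^2/r$ at the much larger radius $r\approx r_*^{1-a}$. Monotonicity of $\partial F$ would give it if the metric were constant. The variation of the metric produces an error term that is too large to be bounded term by term. We expand it over the shadows of all dyadic radii between $r_*$ and $r$, and sum by parts at each scale. This yields a system of inequalities between the lengths of the shadows, which can be closed as long as $r\,r_*^{a-1}$ is polynomially small.

\medskip\noindent\textbf{Comparison with previous works.}
Under Assumption~\ref{a:eig}, metrics that are monotone up to summable errors have summable increments. They are thus a special case of $a=1$. For $(s,a)=(1,0)$, our exponent is that of \citet{DK}, with convexity replacing both the \L ojasiewicz inequality and the boundedness of the iterates. Their theorem on \L ojasiewicz functions does not cover nonsmooth objectives or, for nonvanishing noise, the range $\beta\le2/3$.

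\subsection{Optimality of the threshold}

\begin{theorem}[Divergence at and below the threshold]\label{t:sharp}
Let $s,a\in[0,1]$, $\alpha>0$ and $1/2<\beta\le\beta^\star(s,a)$. There is an instance of \eqref{eq:csgd} in $\R^2$ satisfying Assumptions~\ref{a:F}--\ref{a:reg}, with bounded gradient estimates and i.i.d.\ additive noise, such that, from every starting point,
\[
C_k\to I_2\qquad\text{and}\qquad\|\theta_k\|\to\infty\qquad\text{almost surely.}
\]
When $a>0$, the matrix $C_k$ is a fixed $a$-H\"older function of $\theta_k$.
\end{theorem}

Taking $(s,a)=(1,0)$ in both theorems answers the question for smooth objectives and unrestricted conditioning.

\begin{corollary}
Under Assumption~\ref{a:step}, the iterates converge almost surely for all instances satisfying Assumptions~\ref{a:F} (with $s=1$), \ref{a:g} and~\ref{a:eig} if and only if $\beta>2/3$. The answer is unchanged if $C_k$ is required to converge to a positive definite matrix.
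\end{corollary}

Comparing with Theorem~\ref{t:sgd}, we see that the equivalence between conditioned SGD and its oracle does not extend to nonisolated minimizers.

\section{Convergence with exponential moving averages}\label{s:ema}

RMSProp \citep{TH} changes its matrix by an amount of order one at each step. A direct use of Theorem~\ref{t:main} would require $\beta>2/3$. These fluctuations, however, average out to a Lipschitz function of the iterate.

Let $\mathcal K$ be a compact convex set of symmetric matrices, let $G_0\in\mathcal K$ and $\tau\in(0,1)$, and define
\begin{equation}\label{eq:ema}
G_{k+1}=\tau G_k+(1-\tau)\mathsf G(\theta_k,\xi_{k+1}),\qquad C_k=\mathsf c(G_k).
\end{equation}

\begin{theorem}[Moving averages]\label{t:ema}
Let Assumptions~\ref{a:F}--\ref{a:step} hold with $s=1$. Suppose that the $\xi_k$ are identically distributed and adapted, with $\xi_{k+1}$ independent of $\F_k$. Suppose that $\mathsf G$ is measurable, takes values in $\mathcal K$ and is Lipschitz in $\theta$ uniformly in $\xi$. Suppose finally that $\mathsf c$ is of class $C^2$ near $\mathcal K$, with symmetric positive definite values. Then, for every $\beta\in(1/2,1]$, the iterates of \eqref{eq:csgd} and \eqref{eq:ema} converge almost surely to a random minimizer of $F$.
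\end{theorem}

If $g$ is bounded and uniformly Lipschitz in $\theta$, the theorem applies to $\mathsf G=\mathrm{diag}(gg^\top)$ and $\mathsf c(G)=(G+\delta I_d)^{-1/2}$ with $\delta>0$. This is damped RMSProp in its predictable form, where the current gradient enters the scaling only at the next step. The full-matrix version $\mathsf G=gg^\top$ is covered as well.

\section{Conclusion and Discussion}\label{s:conc}

For convex objectives and uniformly well-conditioned matrices, the admissible polynomial learning rates are given by \eqref{eq:threshold}. What matters is how sharply the matrices react to the iterates. Whether they converge plays no role in the threshold.

The analysis has three limitations. The Lipschitz constant of $\Psi$ grows very quickly with the dimension and the condition number, so the proof gives no useful finite-time bound and does not extend to Hilbert spaces. Unbounded condition numbers, as in an undamped Newton method at a singular Hessian, are not covered. Neither are momentum and matrices that depend on the current sample.

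\appendix
\section{Proofs of main results}

We use one deterministic tool, which is proved in Appendix~\ref{s:aux}.

\begin{proposition}\label{p:pot}
Let $F:\R^d\to\R$ be convex with a minimizer, and let $R\ge1$. There are $M=M(d,R)$ and an $M$-Lipschitz function $\Psi:\R^d\to[0,\infty)$ such that
\[
\Psi(x+p)\le\Psi(x)-\|p\|
\]
whenever $p=-\gamma Ch$ with $\gamma\ge0$, $h\in\partial F(x+p)$ and $R^{-1}I_d\preceq C\preceq RI_d$.
\end{proposition}

\subsection{Proof of the almost sure convergence (Theorem~\ref{t:main})}

We prove a slightly more general statement, which is also needed for Theorem~\ref{t:ema}. Write $\Delta_k=\theta_{k+1}-\theta_k$ and $\bar\Delta_k=\E_k\Delta_k$.

\begin{proposition}\label{p:gen}
Let $(\theta_k,h_k,C_k)$ be adapted, with $h_k\in\partial F(\theta_k)$, and let Assumptions~\ref{a:F} and~\ref{a:step}--\ref{a:reg} hold. Suppose that almost surely, for some $R<\infty$ and all $k$,
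\begin{equation}\label{eq:gen}
\E_k\|\Delta_k\|^2\le R^2\gamma_{k+1}^2,\qquad\|\bar\Delta_k+\gamma_{k+1}C_kh_k\|\le R\gamma_{k+1}^2 .
\end{equation}
If $\beta>\beta^\star=\beta^\star(s,a)$, then $\theta_k$ converges almost surely to a minimizer of $F$.
\end{proposition}

Under Assumptions~\ref{a:g} and~\ref{a:eig}, the recursion \eqref{eq:csgd} satisfies \eqref{eq:gen}, so Theorem~\ref{t:main} follows.

\medskip\noindent\textbf{Step 1. Localization.}
Fix an integer $R\ge1$. Let $T$ be the first $k\ge1$ at which one of the following $\F_k$-measurable conditions fails:
\begin{itemize}
\item $\|\theta_1\|\le R$, and $t_k-t_j\le R$ for $k/2\le j\le k$;
\item the inequalities of \eqref{eq:gen} and of Assumptions~\ref{a:eig} and~\ref{a:reg} hold at index $k$ with this $R$.
\end{itemize}
Almost surely $T=\infty$ for some $R$, so it suffices to prove the claim on $\{T=\infty\}$. We condition on $\{T>1\}\in\F_1$. For $k\ge T$ we replace $(\theta_k,C_k,t_k)$ by $(\theta_T,C_{T-1},t_{T-1})$. The bounds on $C_k$, $t_k$ and $\E_k\|\Delta_k\|^2$ then hold at all times with the constant $R$, and every $\theta_k$ is square integrable.

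Below, $K$ denotes deterministic constants that may change from line to line. They do not depend on the time or on the radii introduced later. By \eqref{eq:gen}, $\|h_k\|\le K$ for $k<T$. Put $B_k=C_k^{-1}$.

Let $n$ be a large power of two. Sums over $k$ run over $n\le k<2n$, and $\TV(X)=\sum_k\|X_{k+1}-X_k\|$. Set
\[
\gamma=\gamma_n\le1,\qquad\sigma^2=n\gamma^2,\qquad r_*=\gamma^{1/(1+s)}\ge\gamma .
\]

\noindent\textbf{Step 2. Shadows.}
For $r\in[r_*,1]$, define the shadow $(x_k)_{n\le k\le2n}$ of radius $r$ as follows. Start at $x_n=\theta_n$. For $k<T$, let $p_k$ minimize $p\mapsto\gamma_{k+1}F(x_k+p)+\frac12\|p\|_{B_k}^2$. Then $p_k$ is $\F_k$-measurable and
\[
p_k=-\gamma_{k+1}C_kh_k',\qquad h_k'\in\partial F(x_k+p_k).
\]
For $k\ge T$, let $p_k=0$. Put $z_{k+1}=\theta_{k+1}-x_k-p_k$ and
\[
x_{k+1}=\begin{cases}x_k+p_k&\text{if }\|z_{k+1}\|\le r,\\ \theta_{k+1}&\text{otherwise.}\end{cases}
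\]
The gap $u_k=\theta_k-x_k$ satisfies $u_n=0$ and $\|u_k\|\le r$. Define
\[
Q=\sum_k\|z_{k+1}\|^2\mathbf 1_{\{\|z_{k+1}\|>r\}},\qquad V=\sum_k\|p_k\|+Q/r .
\]
The jumps have total length at most $Q/r$. Hence $\TV(x)\le V$, and Proposition~\ref{p:pot} gives
\begin{equation}\label{eq:P}
\Psi(x_{2n})+V\le\Psi(\theta_n)+(M+1)Q/r .
\end{equation}

Let $\rho_k=\bar\Delta_k-p_k$. We claim that
\begin{equation}\label{eq:one}
\|p_k\|\le K\gamma,\qquad\|\rho_k\|\le K\gamma r^s,\qquad\ip{B_ku_k}{\rho_k}\le K\gamma^2 .
\end{equation}
For $k\ge T$ all three quantities vanish. For $k<T$, the points at which $h_k$ and $h_k'$ are taken differ by $u_k-p_k$. Assumption~\ref{a:F} thus gives $\|h_k'\|\le K(1+\|p_k\|)$, and the first bound follows for large $n$. Consequently $\|u_k-p_k\|\le Kr$. By \eqref{eq:gen},
\[
\|\rho_k+\gamma_{k+1}C_k(h_k-h_k')\|\le R\gamma^2 .
\]
Together with Assumption~\ref{a:F}, this gives the second bound. Together with the monotonicity inequality $\ip{u_k-p_k}{h_k-h_k'}\ge0$, it gives $\ip{B_k(u_k-p_k)}{\rho_k}\le K\gamma^2$. The third bound follows because $\|p_k\|\|\rho_k\|\le K\gamma^2$. Note also that $\E Q$ and $\E V$ are finite.

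Let $(A_k)$ be any adapted sequence of symmetric matrices with eigenvalues in $[R^{-1},R]$. Since $z_{k+1}=u_k+\Delta_k-p_k$,
\[
\E_k\|z_{k+1}\|_{A_k}^2\le\|u_k\|_{A_k}^2+2\ip{A_ku_k}{\rho_k}+K\gamma^2 .
\]
Since $u_{k+1}=z_{k+1}\mathbf 1_{\{\|z_{k+1}\|\le r\}}$, we also have
\[
\|z_{k+1}\|_{A_k}^2\ge\|u_{k+1}\|_{A_{k+1}}^2-r^2\|A_{k+1}-A_k\|+R^{-1}\|z_{k+1}\|^2\mathbf 1_{\{\|z_{k+1}\|>r\}} .
\]
Summing over $k$ yields
\begin{equation}\label{eq:E}
R^{-1}\E Q\le K\sigma^2+r^2\,\E\TV(A)+2\,\E\sum_k\ip{A_ku_k}{\rho_k}.
\end{equation}

\noindent\textbf{Step 3. The finest scale.}
Take $r=r_*$ and $A_k=I_d$. Since $r_*^{1+s}=\gamma$, the bounds \eqref{eq:one} and \eqref{eq:E} give, for this shadow,
\begin{equation}\label{eq:fine}
\E Q\le K\sigma^2,\qquad\sum_k\|\bar\Delta_k\|\le V+K\sigma^2/r_* .
\end{equation}
Write $\psi_n=\E\Psi(\theta_n)$. Our goal is to find $\kappa>0$, independent of $n$, and a radius $r_0\in[r_*,1]$ whose shadow satisfies
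\begin{equation}\label{eq:goal}
r_0\le Kn^{-\kappa},\qquad\E Q/r_0\le Kn^{-\kappa}(1+\psi_n).
\end{equation}
By the definition of $\beta^\star$,
\begin{equation}\label{eq:exp}
\sigma^2/r_*^{1-a}\le Kn^{1-\beta/\beta^\star}.
\end{equation}
If $a=0$, then \eqref{eq:fine} already gives \eqref{eq:goal} with $r_0=r_*$. In Steps 4 and 5 we assume $a>0$.

\medskip\noindent\textbf{Step 4. Approximations at all scales.}
Fix $0<\varepsilon<\min\{a\beta/(1+s),\,\beta/\beta^\star-1\}$. Let $J$ be the largest integer with $2^J\le r_*^{-a}n^{-\varepsilon}$. For large $n$ we have $1\le J\le K\log n$. Put $r_j=2^{J-j}r_*$ for $0\le j\le J$. Then $r_J=r_*$ and
\begin{equation}\label{eq:scales}
\tfrac12r_*^{1-a}n^{-\varepsilon}\le r_0\le r_*^{1-a}n^{-\varepsilon},\qquad r_jr_i^{a-1}\le n^{-\varepsilon}\quad\text{for all }i,j .
\end{equation}
Denote by $x^j,u^j,p^j,\rho^j,Q_j,V_j$ the objects attached to the radius $r_j$, and set
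\[
W=\sigma^2+\max_{0\le j\le J}r_j\,\E V_j<\infty .
\]

We approximate the metric at each scale as well. Let $A_n^j=B_n$. For $k>n$, keep $A_k^j=A_{k-1}^j$ if $\|B_k-A_{k-1}^j\|\le4R^3r_j^a$, and otherwise update to $A_k^j=B_k$.

Consider consecutive update times $l<l'$, counting $n$ as one, and let $v$ be the length of $x^j$ between them. Over this period $\theta$ stays within $2r_j+v$ of $\theta_l$. We have $(2r_j+v)^a\le2r_j^a+r_j^{a-1}v$ and $\|B_{l'}-B_l\|\le R^2\|C_{l'}-C_l\|$. Assumption~\ref{a:reg} therefore gives
\[
\|B_{l'}-B_l\|\le R^3\big(2r_j^a+r_j^{a-1}v+t_{l'}-t_l\big).
\]
The left side exceeds $4R^3r_j^a$, so the first term on the right can be absorbed. Summing over the updates and using $t_{2n}-t_n\le R$, we obtain
\begin{equation}\label{eq:A}
\|A_k^j-B_k\|\le Kr_j^a,\qquad\E\TV(A^j)\le K(r_j^{a-2}W+1).
\end{equation}

\noindent\textbf{Step 5. The multiscale estimate.}
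Fix $j$ and put $Y_k=(A_k^j-B_k)u_k^j$. By \eqref{eq:one},
\[
\ip{A_k^ju_k^j}{\rho_k^j}\le\ip{Y_k}{\bar\Delta_k}+Kr_j^{1+a}\|p_k^j\|+K\gamma^2 .
\]
Insert this in \eqref{eq:E}. Using \eqref{eq:A} and the bound $r_j^a\le n^{-\varepsilon}$ from \eqref{eq:scales}, we get
\begin{equation}\label{eq:Qj}
R^{-1}\E Q_j\le K(\sigma^2+r_j^2+n^{-\varepsilon}W)+2\,\E\sum_k\ip{Y_k}{\bar\Delta_k}.
\end{equation}

For $j\le i\le J$, define
\[
Y_k^i=(A_k^j-A_k^i)(x_k^i-x_k^j).
\]
Then $Y^j=0$ and $Y_k-Y_k^i=(A_k^i-B_k)u_k^j+(A_k^j-A_k^i)u_k^i$. The two factors of $Y_k^i$ are bounded by $Kr_j^a$ and $2r_j$. Since $r_i\le r_j$, we have $r_j^ar_i\le r_jr_i^a$. With \eqref{eq:A} and $\E\TV(x^i)\le W/r_i$, it follows that
\begin{equation}\label{eq:Y}
\|Y_k-Y_k^i\|\le Kr_jr_i^a,\qquad\E\TV(Y^i)\le Kr_j(r_i^{a-2}W+1).
\end{equation}

Decompose $Y=(Y-Y^J)+\sum_{i=j}^{J-1}(Y^{i+1}-Y^i)$. For the first term, \eqref{eq:fine}, \eqref{eq:scales} and \eqref{eq:Y} give
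\[
\E\sum_k\ip{Y_k-Y_k^J}{\bar\Delta_k}\le Kr_jr_*^{a-1}W\le Kn^{-\varepsilon}W .
\]
Now let $Z=Y^{i+1}-Y^i$. This sequence is bounded and adapted, so $\E\ip{Z_k}{\bar\Delta_k}=\E\ip{Z_k}{\Delta_k}$. Writing $\theta=x^i+u^i$ and summing by parts,
\begin{align*}
\sum_k\ip{Z_k}{\Delta_k}
&=\sum_k\ip{Z_k}{x_{k+1}^i-x_k^i}+\ip{Z_{2n}}{u_{2n}^i}-\sum_k\ip{Z_{k+1}-Z_k}{u_{k+1}^i}\\
&\le Kr_jr_i^a(V_i+r_i)+r_i\TV(Z).
\end{align*}
By \eqref{eq:Y} and \eqref{eq:scales}, the expectation is at most $K(n^{-\varepsilon}W+r_jr_i)$. Sum over $i$ and return to \eqref{eq:Qj}. With $\eta_n=n^{-\varepsilon}\log n$, we obtain
\begin{equation}\label{eq:sys}
\E Q_j\le K(\sigma^2+r_0^2+\eta_nW),\qquad0\le j\le J .
\end{equation}

On the other hand, \eqref{eq:P} and $\Psi\ge0$ give $r_j\E V_j\le r_0\psi_n+K\E Q_j$. Hence
\[
W\le r_0\psi_n+K(\sigma^2+r_0^2)+K\eta_nW .
\]
Since $W$ is finite and $\eta_n\to0$, we get $W\le K(r_0\psi_n+\sigma^2+r_0^2)$ for large $n$. Then \eqref{eq:sys} yields
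\[
\E Q_0/r_0\le K(\sigma^2/r_0+r_0+\eta_n\psi_n).
\]
By \eqref{eq:exp} and \eqref{eq:scales}, $r_0\le n^{-\varepsilon}$ and $\sigma^2/r_0\le Kn^{1-\beta/\beta^\star+\varepsilon}$. The last exponent is negative, which proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 6. Conclusion.}
Let $V^{(n)}$ be the quantity $V$ for the shadow of radius $r_0$ on $[n,2n]$. From \eqref{eq:P}, \eqref{eq:goal} and $\|\theta_{2n}-x_{2n}\|\le r_0$,
\[
\psi_{2n}+\E V^{(n)}\le\psi_n+Kn^{-\kappa}(1+\psi_n).
\]
The numbers $n^{-\kappa}$ are summable over powers of two. Along these powers, $\psi_n$ is therefore bounded and $\sum_nV^{(n)}<\infty$ almost surely. Moreover,
\[
\max_{n\le k\le2n}\|\theta_k-\theta_n\|\le V^{(n)}+Kn^{-\kappa},
\]
so $\theta_k$ converges almost surely to some $\theta_\infty$.

Suppose that $T=\infty$ and that $\theta_\infty$ is not a minimizer. Let $\theta^\star$ be a minimizer. Every $h\in\partial F(x)$ satisfies $\|h\|\|x-\theta^\star\|\ge F(x)-F(\theta^\star)$, so subgradients near $\theta_\infty$ have norm at least some $b>0$. The points $x_k+p_k$ tend to $\theta_\infty$, hence eventually $\|p_k\|\ge b\gamma_{k+1}/R$. This contradicts $\sum_nV^{(n)}<\infty$, because $\sum_k\gamma_k=\infty$. \qed

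\subsection{Proof of the optimality (Theorem~\ref{t:sharp})}

Write $\theta=(x,y)$ and $q_t(x)=\sgn(x)\min(|x|,1)^t$, with $\sgn(0)=0$. Let
\[
F(x,y)=\int_0^xq_s(v)\,dv,\qquad g(\theta,\xi)=(q_s(x)+\xi,\,0),
\]
where the $\xi_k$ are independent and uniform on $\{-2,2\}$. Set
\[
C_k=\begin{pmatrix}1&-\phi_k\\-\phi_k&1\end{pmatrix},\qquad\phi_k=b_k\,q_a(x_k),
\]
with $b_k=1/2$ if $a>0$, and $b_k=1/(2\log(k+3))$ if $a=0$. The function $q_t$ is nondecreasing and $t$-H\"older, and $|\phi_k|\le1/2$. Hence Assumptions~\ref{a:F}--\ref{a:reg} hold. The recursion reads
\[
x_{k+1}=x_k-\gamma_{k+1}(q_s(x_k)+\xi_{k+1}),\qquad
y_{k+1}=y_k+\gamma_{k+1}\phi_k(q_s(x_k)+\xi_{k+1}).
\]

We have $\E_kx_{k+1}^2\le x_k^2-2\gamma_{k+1}x_kq_s(x_k)+5\gamma_{k+1}^2$. By the Robbins--Siegmund theorem, $x_k^2$ converges and $\sum_k\gamma_{k+1}x_kq_s(x_k)<\infty$. Thus $x_k\to0$ and $C_k\to I_2$. The martingale $\sum_k\gamma_{k+1}\phi_k\xi_{k+1}$ is bounded in $L^2$ and converges. It remains to show that the nonnegative series $\sum_k\gamma_{k+1}\phi_kq_s(x_k)$ diverges.

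Let $n=2^m$, $\gamma=\gamma_n$ and $r=\gamma^{1/(1+s)}$. Note that $\gamma/2\le\gamma_{k+1}\le\gamma$ for $n\le k<2n$. We claim that there is $c>0$ such that, almost surely for all large $m$,
\begin{equation}\label{eq:occ}
\#\{n\le k<2n:\ |x_k|\ge r/4\}\ge cn .
\end{equation}
Granting this, the $m$-th block contributes at least a constant times $b_{2n}\,n\gamma r^{a+s}$, which is of order $b_{2n}\,n^{1-\beta/\beta^\star}$. Since $\beta\le\beta^\star$, this is at least a constant times $1/m$. Hence $y_k\to+\infty$.

If $s=0$, then $|x_{k+1}-x_k|\ge\gamma/2=r/2$. One of any two consecutive indices is thus counted in \eqref{eq:occ}.

If $s>0$, then $\beta\le\beta^\star<1$ and $\gamma/r\to0$. Choose a smooth compactly supported function $\chi$ with $\chi(v)=v^2$ on $[-1,1]$, and let $f(x)=r^2\chi(x/r)$. Then
\[
|f|\le Kr^2,\qquad|f'|\le Kr,\qquad|f'q_s|\le K\gamma,\qquad|f''|\le K .
\]
By Taylor's formula, $D_k:=\E_kf(x_{k+1})-f(x_k)\ge-K\gamma^2$. If $|x_k|<r/4$ and $n$ is large, then $|x_{k+1}|\le r$, and so
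\[
D_k\ge4\gamma_{k+1}^2-2\gamma_{k+1}|x_k|^{1+s}\ge\gamma^2/2 .
\]
Let $N$ be the count in \eqref{eq:occ}. Summing over the block gives
\[
\tfrac12\gamma^2(n-N)-K\gamma^2N\le Kr^2+|U|,\qquad U=\sum_k\big(f(x_{k+1})-\E_kf(x_{k+1})\big).
\]
Here $\E U^2\le Knr^2\gamma^2$ and $r^2/(n\gamma^2)\le1/(n\gamma)=O(n^{\beta-1})$. Chebyshev's inequality and the Borel--Cantelli lemma show that $Kr^2+|U|\le n\gamma^2/4$ for all large $m$, almost surely. This proves \eqref{eq:occ}. \qed

\subsection{Proof for moving averages (Theorem~\ref{t:ema})}

We reduce to Proposition~\ref{p:gen} by the Poisson equation method \citep{BMP}. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\xi_1$. For $0\le i\le\infty$, put
\[
S_i(\theta)=(1-\tau)\sum_{l=1}^i\tau^{l-1}\mathsf G(\theta,\zeta_l).
\]
With $\theta$ frozen, $i$ steps of \eqref{eq:ema} started at $G\in\mathcal K$ produce the law of $S_i(\theta)+\tau^iG\in\mathcal K$. Define
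\[
\bar C(\theta)=\E\,\mathsf c(S_\infty(\theta)),\qquad
P(\theta,G)=\sum_{i\ge0}\E\big[\mathsf c(S_i(\theta)+\tau^iG)-\mathsf c(S_\infty(\theta))\big].
\]
The field $\bar C$ is Lipschitz, and its eigenvalues lie in a compact subset of $(0,\infty)$.

The difference $S_i(\theta)+\tau^iG-S_\infty(\theta)$ is bounded by $K\tau^i$ and is $K\tau^i$-Lipschitz in $\theta$. The same is true of the $i$-th term of $P$, because
\[
\mathsf c(X)-\mathsf c(X')=\int_0^1D\mathsf c\big(X'+v(X-X')\big)[X-X']\,dv
\]
and $D\mathsf c$ is bounded and Lipschitz on $\mathcal K$. So $P$ is bounded and uniformly Lipschitz in $\theta$. By the Markov property,
\begin{equation}\label{eq:poisson}
P(\theta_k,G_k)-\E_kP(\theta_k,G_{k+1})=C_k-\bar C(\theta_k).
\end{equation}

Set $\tilde\theta_k=\theta_k-\gamma_{k+1}P(\theta_k,G_k)\nabla F(\theta_k)$. In what follows, the constants in $O(\cdot)$ are random, almost surely finite and independent of $k$. By Assumption~\ref{a:g}, $\nabla F(\theta_k)=O(1)$, so $\tilde\theta_k-\theta_k=O(\gamma_{k+1})$. Since $\gamma_{k+1}-\gamma_{k+2}=O(\gamma_{k+1}^2)$,
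\[
\tilde\theta_{k+1}-\tilde\theta_k=\Delta_k+\gamma_{k+1}\big[P(\theta_k,G_k)-P(\theta_k,G_{k+1})\big]\nabla F(\theta_k)+e_k,
\]
where $\|e_k\|\le K(1+\|\nabla F(\theta_k)\|)(\gamma_{k+1}\|\Delta_k\|+\gamma_{k+1}^2)$. Hence $\E_k\|\tilde\theta_{k+1}-\tilde\theta_k\|^2=O(\gamma_{k+1}^2)$. By \eqref{eq:poisson} and the Lipschitz continuity of $\bar C$ and $\nabla F$,
\[
\E_k[\tilde\theta_{k+1}-\tilde\theta_k]=-\gamma_{k+1}\bar C(\tilde\theta_k)\nabla F(\tilde\theta_k)+O(\gamma_{k+1}^2).
\]
Proposition~\ref{p:gen} applies to $(\tilde\theta_k,\nabla F(\tilde\theta_k),\bar C(\tilde\theta_k))$ with $a=1$, for which $\beta^\star=1/2$. Thus $\tilde\theta_k$ converges to a minimizer, and so does $\theta_k$. \qed

\section{Auxiliary results}\label{s:aux}

This appendix proves Proposition~\ref{p:pot}. Bounding a length through a pointed cone and a finite net of directions is a standard device for self-contracted curves \citep{DDDL,DDD}. An induction on the dimension is used in that context by \citet{ST}.

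\subsection{A length estimate}

Fix $c\in(0,1]$. A \emph{$\delta$-chain} in a Euclidean space consists of points $x_0,\dots,x_N$ and, for $k<N$, weights $\ell_k\ge\|x_{k+1}-x_k\|$ and vectors $\nu_k$ with $\|\nu_k\|\le1$, such that
\[
\ip{\nu_k}{x_k-x_j}\ge c\,\ell_k-\delta\Lambda_{kj}\quad\text{for }k<j\le N,\qquad\text{where }\Lambda_{kj}=\ell_k+\dots+\ell_{j-1}.
\]

\begin{lemma}\label{l:chain}
For every $m\ge0$ there are $\delta\in(0,1]$ and $D\ge1$, depending only on $m$ and $c$, such that every $\delta$-chain in dimension $m$ has the following properties.
\begin{itemize}
\item[(i)] $\Lambda_{0N}\le D\|x_0-x_N\|$.
\item[(ii)] If $b\ge0$ and $\ip{\nu_k}{x_k-y}\ge c\,\ell_k-b$ for all $k<N$, then $\Lambda_{0N}\le D(\|x_0-y\|+b/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
First, (i) implies (ii). If $\|x_N-y\|\le b/\delta$, use the triangle inequality. Otherwise, append $x_{N+1}=y$ with $\ell_N=\|x_N-y\|$ and $\nu_N=(x_N-y)/\ell_N$. The result is a $\delta$-chain, to which (i) applies.

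We prove (i) by induction on $m$. For $m=0$, the choice $\delta=c/2$ forces every $\ell_k$ to vanish. Let $(\delta_*,D_*)$ be constants for dimension $m-1$, and put
\[
q=m+1,\qquad\epsilon=\frac{\delta_*}{8qD_*},\qquad\omega=\frac{\delta_*\epsilon}{2D_*},\qquad\eta=\tfrac14(1+1/\omega)^{-q}.
\]
Note that $4\eta\le\omega\le\epsilon$. Call a chain \emph{tight} if
\begin{equation}\label{eq:tight}
\ip{\nu_k}{x_k-x_j}\ge c\,\ell_k-\eta\|x_k-x_j\|\quad\text{for }k<j\le N .
\end{equation}

\emph{Step 1: the future of a tight chain lies in a pointed cone.}
Take at most $q$ points of a tight chain, written as $x_0+r_ie_i$ with $\|e_i\|=1$ and $0<r_1\le r_2\le\cdots$. Take weights $\lambda_i\ge0$ of sum one, and let $\pi=\|\sum_i\lambda_ie_i\|$. We claim that
\begin{equation}\label{eq:near}
\omega\lambda_1\le\pi+2\eta .
\end{equation}
We may assume $\pi<\epsilon$. Let $J$ be the first index with $\Lambda_{0J}\ge\epsilon r_1$. All the chosen points have index at least $J$. For $k<J$ we have $\|x_k-x_0\|<\epsilon r_1$, so \eqref{eq:tight} gives
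\begin{equation}\label{eq:star}
\ip{\nu_k}{x_k-x_0}-r_i\ip{\nu_k}{e_i}\ge c\,\ell_k-2\eta r_i .
\end{equation}
In particular $\ip{\nu_k}{e_i}\le2\epsilon$ for every $i$. Let $e$ be the direction $e_i$ of largest weight. That weight is at least $1/q$ and $\pi<\epsilon$, so $|\ip{\nu_k}{e}|\le3q\epsilon$ for $k<J$.

Let $\Pi$ be the orthogonal projection onto $e^\perp$. Since $\eta+3q\epsilon\le\delta_*$, the points $\Pi x_0,\dots,\Pi x_J$, with weights $\ell_k$ and vectors $\Pi\nu_k$, form a $\delta_*$-chain. Define $\bar r$ by $1/\bar r=\sum_i\lambda_i/r_i$. Multiply \eqref{eq:star} by $\bar r\lambda_i/r_i$, sum over $i$ and project. This gives
\[
\ip{\Pi\nu_k}{\Pi x_k-\Pi x_0}\ge c\,\ell_k-(\pi+2\eta)\bar r-3q\epsilon^2r_1 .
\]
Property (ii) in dimension $m-1$, with $y=\Pi x_0$, now yields
\[
\epsilon r_1\le\Lambda_{0J}\le\frac{D_*}{\delta_*}(\pi+2\eta)\bar r+\frac38\epsilon r_1 .
\]
Since $r_1/\bar r\ge\lambda_1$, this proves \eqref{eq:near}.

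Apply \eqref{eq:near} to the points numbered $i,i+1,\dots$, after normalizing their weights. We get $\omega\lambda_i\le\pi+2\eta+\sum_{l<i}\lambda_l$ for every $i$. Iterating gives $1\le(1+1/\omega)^q(\pi+2\eta)$, that is, $\pi\ge2\eta$.

By Carath\'eodory's theorem, the convex hull of the directions from $x_0$ to the later points is at distance at least $2\eta$ from the origin. Hence some unit vector $w$ satisfies $\ip{w}{x_0-x_j}\ge2\eta\|x_0-x_j\|$ for all $j$. The same argument applies at every index $k$. Fix an $\eta$-net $\mathcal N$ of the unit sphere. For each $k<N$ there is then $w_k\in\mathcal N$ with
\begin{equation}\label{eq:net}
\ip{w_k}{x_k-x_j}\ge\eta\|x_k-x_j\|\ge\tfrac12\eta c\,\ell_k\qquad\text{for }j>k,
\end{equation}
where the last inequality comes from \eqref{eq:tight}.

\emph{Step 2: the length of a tight chain.}
Group the indices according to the value of $w_k$. For a group $k_1<\dots<k_l$, telescope \eqref{eq:net} along $x_{k_1},\dots,x_{k_l},x_N$. The total weight of the group is at most
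\[
\frac2{\eta c}\|x_{k_1}-x_N\|\le\frac2{\eta c}\big(\|x_0-x_N\|+\Lambda_{0k_1}\big).
\]
Order the groups by first appearance, so that $\Lambda_{0k_1}$ involves only earlier groups. Induction over the groups gives $\Lambda_{0N}\le D'\|x_0-x_N\|$, with $D'=(1+2/(\eta c))^{|\mathcal N|}$.

\emph{Step 3: general chains.}
Put $D=4(1+D')/c$ and $\delta=\eta/D$. We prove (i) by induction on $N$, the case $N=0$ being trivial. For $1\le k<j$ the induction hypothesis gives $\delta\Lambda_{kj}\le\eta\|x_k-x_j\|$, so $x_1,\dots,x_N$ is tight. By Step 2,
\[
\Lambda_{0N}\le(1+D')\ell_0+D'\|x_0-x_N\| .
\]
Also $c\,\ell_0\le\|x_0-x_N\|+\delta\Lambda_{0N}$ by the definition of a chain. Therefore $\Lambda_{0N}\le\frac12D\|x_0-x_N\|+\frac14\Lambda_{0N}$, which gives (i).
\end{proof}

\subsection{Construction of the potential (Proposition~\ref{p:pot})}

A \emph{path} is a sequence $x_0,\dots,x_N$ in $\R^d$ whose steps are each labelled \emph{steep} or \emph{free}. Free steps are unconstrained. A steep step $k$ comes with a unit \emph{normal} $\nu_k$ such that
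\begin{equation}\label{eq:steep}
\ip{\nu_k}{x_k-z}\ge c\|x_{k+1}-x_k\|\quad\text{whenever }F(z)\le F(x_{k+1}).
\end{equation}
Let $\ell_k=\|x_{k+1}-x_k\|$, define $\Lambda_{kj}$ as before, and let $\Phi_{kj}$ be the part of $\Lambda_{kj}$ that comes from free steps. A path is an \emph{excursion} if $F(x_0)\le F(x_k)$ for all $k$.

\begin{lemma}\label{l:exc}
There is $M=M(d,c)$ such that every excursion satisfies $\Lambda_{0N}\le M\Phi_{0N}$.
\end{lemma}

\begin{proof}
Let $(\delta,D)$ be given by Lemma~\ref{l:chain} for dimension $d+1$ and parameter $c/2$. Partition the unit sphere of $\R^d$ into finitely many cells of diameter at most $\delta$. We show by induction on $q$ that the constant $M_q=(D/\delta)^q$ works for excursions whose normals meet at most $q$ cells. For $q=0$ all steps are free. Now let $q\ge1$, put $A=M_{q-1}/\delta\ge1$, and consider such an excursion.

We first show that, for any of its normals $\nu$,
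\begin{equation}\label{eq:sub}
\ip{\nu}{x_j-x_i}\le2\delta\Lambda_{ij}+A\Phi_{ij}\quad\text{whenever }x_i,\dots,x_j\text{ is an excursion.}
\end{equation}
Cut $[i,j]$ at indices $i=i_0<i_1<\cdots$, where $i_{l+1}$ minimizes $F(x_k)$ over $i_l<k\le j$. Both sides of \eqref{eq:sub} are additive, so we may assume $F(x_i)\le F(x_j)\le F(x_k)$ for $i<k\le j$. With $v=x_j-x_i$, we may also assume $\ip{\nu}{v}>2\delta\|v\|$.

Let $J\le j$ be the first index with $\Lambda_{iJ}\ge\delta\|v\|$. For a steep step $k\in[i,J)$, take $z=x_j$ in \eqref{eq:steep}. This gives
\[
\ip{\nu_k}{v}\le\ip{\nu_k}{x_k-x_i}<\delta\|v\|,
\]
so $\|\nu_k-\nu\|>\delta$. The normals of the excursion $x_i,\dots,x_J$ thus avoid the cell of $\nu$. By induction, $\delta\|v\|\le M_{q-1}\Phi_{iJ}$, which proves \eqref{eq:sub}.

Now let $k$ be steep and $j>k$. Choose $i\in[k+1,j]$ minimizing $F(x_i)$. Combining \eqref{eq:steep} for $z=x_i$ with \eqref{eq:sub} gives
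\begin{equation}\label{eq:lift}
\ip{\nu_k}{x_k-x_j}+A\Phi_{kj}\ge c\,\ell_k-2\delta\Lambda_{kj}.
\end{equation}
Lift the path to $X_k=(x_k,A\Phi_{kN})\in\R^{d+1}$. Give a steep step the weight $\ell_k$ and the vector $(\nu_k,1)/2$. Give a free step the weight $2A\ell_k$ and the vector $(0,1)$. This is a $\delta$-chain with parameter $c/2$. For steep steps this follows from \eqref{eq:lift}, and for free steps from $\Phi_{kj}\ge\ell_k$.

The point $y=(x_0,0)$ satisfies the hypothesis of Lemma~\ref{l:chain}(ii) with $b=0$. For steep steps use \eqref{eq:steep} with $z=x_0$, and for free steps use $\Phi_{kN}\ge\ell_k$. Hence
\[
\Lambda_{0N}\le D\|X_0-y\|=DA\,\Phi_{0N}=M_q\Phi_{0N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pot}]
Take $c=R^{-2}$ and $M$ from Lemma~\ref{l:exc}. Define
\[
\Psi(x)=\sup\big\{(\text{length of the steep steps})-M\,(\text{length of the free steps})\big\},
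\]
where the supremum is over all paths starting at $x$. The path with no step shows that $\Psi\ge0$. Prepending a free step from a minimizer $\theta^\star$ turns any path into an excursion, so $\Psi(x)\le M\|x-\theta^\star\|<\infty$ by Lemma~\ref{l:exc}. Prepending an arbitrary free step shows that $\Psi$ is $M$-Lipschitz. Prepending a steep step from $x$ to $x'$ shows that $\Psi(x)\ge\|x-x'\|+\Psi(x')$.

It remains to check that a step $p=-\gamma Ch\ne0$ with $h\in\partial F(x+p)$ can be labelled steep. If $F(z)\le F(x+p)$, convexity gives $\ip{h}{x+p-z}\ge0$. Therefore
\[
\ip{h}{x-z}\ge\gamma\ip{h}{Ch}\ge R^{-2}\|h\|\,\|p\|,
\]
which is \eqref{eq:steep} with normal $h/\|h\|$.
\end{proof}

\end{document}
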